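# Security Games with Secret Layered Defenses: Learning Adversaries and the Price of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittins indices solve layered security games when the attacker knows which control stands at each position. We study the game in which the defender places indivisible controls on $n$ parallel services secretly and at random, while the attacker learns from every attempt and pivots freely. The usual tools fail here: the best-response value is NP-hard to approximate, and in some games every defense with polynomial support is a factor $\Omega(n/\log n)$ from optimal. We prove that randomizing each service independently is nevertheless nearly optimal. When no constraint links the services, the worst-case loss from independence is exactly $e/(e-1)$. Under a budget that is large compared with the cost of any one service, we attain this ratio up to $O(\varepsilon)$ while exceeding the budget by an $\varepsilon$ fraction. The defense is computable in polynomial time for any number of layers, provided that compromising a control reveals its type. If, in addition, each service is short relative to the discount horizon and the value of the game is small, the ratio tends to 1 and we obtain an approximation scheme.

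## 1 Introduction

Layered defenses are often bought in indivisible units. An organization owns a few premium firewalls, many basic ones and perhaps some traps, and it need not announce where they are. An intruder finds out by attacking. A slow response or a run of failures is evidence about the current control, and it may also be evidence about controls elsewhere.

Consider a network in which email, HR and a data platform all lead to one critical asset. If the defender rotates among a few prepared deployments, probing the email system may identify today's deployment and expose the weak route. Choosing each service's controls independently closes this channel. However, it also gives up coordination, which can be very valuable in zero-sum games.

Ling et al. (2026) introduced the layered game with an adaptive attacker and motivated it by the choice and placement of control tiers. They solved the case in which the controls are public and the defender divides a continuous delay budget. That problem is convex, so randomization is unnecessary. With indivisible controls, randomization can be worth a factor $\Omega(n)$. The attacker then faces a bandit with correlated arms, to which the index theorem does not apply. This leads to our question: *how should indivisible controls be randomized against an attacker who learns while attacking?*

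**Contributions.** Our results concern services arranged in parallel.

(i) We show that the best-response value is inapproximable, and that near-optimal defenses can require exponential support (Theorem 2).

(ii) We show that the price of independence is exactly $e/(e-1)$ when no constraint links the services. Under arbitrary constraints, independent sampling of suitable feasible marginals loses at most a factor 2 (Theorem 3).

(iii) We give a polynomial-time algorithm, assuming that compromised controls reveal their types (Theorem 4). For large budgets it attains $e/(e-1)+O(\varepsilon)$ with a $1+\varepsilon$ budget overrun. For bounded integer costs per service it attains a constant ratio with no overrun.

(iv) For short services and small game value, we show that independence is asymptotically optimal under arbitrary constraints. This yields an approximation scheme in the large-budget setting of (iii) (Theorem 8).

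Each guarantee compares against the best correlated defense and holds against an unrestricted adaptive attacker.

## 2 Related Work

**Layered defenses and indexable policies.** Ling et al. (2026) apply the index of Gittins (1979) to parallel chains. Tan, Chin, and Ling (2026) extend this to series-parallel graphs. Both assume known, independent controls. Clarkson and Lin (2024) solve a search game in which the hidden information is the location of one object. Durkota et al. (2015) study approximate solution methods for attack graph games with hidden honeypots.

**Information leakage.** Xu et al. (2015) let the attacker observe one target before a single attack. When that target is uniformly random, they approximate the defender's shifted utility within nearly $1-1/e$, with an additive loss. Xu et al. (2017) observe that small supports aggravate leakage and propose maximum-entropy sampling as a remedy. Our attacker may make any number of adaptively chosen observations.

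**Correlation in games.** Without linking constraints, our independent defenses are team strategies in the sense of von Stengel and Koller (1997). In general games, a team's loss from not correlating can grow exponentially with its size (Basilico et al. 2017). The correlation gap of Agrawal et al. (2012) features the same constant as ours, but concerns a fixed submodular function.

**Prophet inequalities and search.** Our upper bound is a standard relaxation based on retirement rewards (Whittle 1980; Brown and Smith 2013). Our attacker borrows the balanced threshold of Kleinberg and Weinberg (2012), and the random arrival times and decreasing prices of Ehsani et al. (2018). Related methods apply to costly search with known independent priors (Kleinberg, Waggoner, and Weyl 2016; Bowers, Lindgren, and Waggoner 2025). Here one policy must work against every feasible deployment. Section 5 learns from a small sample, as in online linear programming (Devanur and Hayes 2009), although our attacker can estimate only durations and not rewards.

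## 3 Security Games with Secret Layered Defenses

There are $n$ services. Service $i$ is a chain of $m_i$ controls that must be compromised in order. Compromising the last one *breaches* the service and ends the game. Each control has a finite menu of *types* with nonnegative costs.

Attacks on a control are described by a finite tree, whose nodes are the possible histories of attempts on that control. At a node, the attacker chooses one of finitely many *exploits* and observes an outcome. The law of the outcome depends on the node, the exploit and the type. The outcome specifies the length $\ell\ge0$ of the attempt and whether it compromised the control. Leaves represent compromise or lockout. Attempts cannot be interrupted, and different controls use independent randomness given their types.

A control of Ling et al. (2026) has one type, one exploit, a fixed length, and success probability $p(k)$ after $k$ failures.

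A *configuration* $\theta_i$ lists the types in service $i$, and its cost $\kappa(\theta_i)$ is the sum of their costs. Let $\kappa_{\max}$ be the largest cost of a configuration of one service. A *deployment* is a tuple $\theta=(\theta_1,\dots,\theta_n)$.

**Disclosure.** A game has *disclosure* if the attacker learns a control's type on compromising it. Only our algorithms use this assumption. Their input lists the menus and trees, with rational costs, probabilities and discount factors.

**Remark 1.** Disclosure is vacuous when $m_i=1$. Any finite attack graph, with any pattern of hidden information, can be written as one control with a larger tree. Our non-algorithmic results therefore hold when each service is an arbitrary finite attack graph.

### 3.1 Attacker Policies

A policy $\pi$ uses all past observations to choose the next service and exploit, or to stop. It earns $e^{-\lambda T}$ for a breach at time $T$, where $\lambda>0$, and zero if there is no breach. Let $V^\pi(\theta)$ be its expected payoff against $\theta$.

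### 3.2 Defender Policies

The defender has a nonempty set $\mathcal F$ of feasible deployments. The main example is the budget constraint
$$\mathcal F_B=\Big\{\theta:\sum_i\kappa(\theta_i)\le B\Big\}.$$
The game is *unconstrained* if every deployment is feasible. A *defense* is a distribution $\rho$ on deployments. The attacker knows $\rho$ but not its realization. Define
$$V(\rho)=\max_\pi\mathbb E_{\theta\sim\rho}V^\pi(\theta),\qquad V^*=\min_{\rho\in\Delta(\mathcal F)}V(\rho).$$

Let $\mathcal M$ be the polytope of marginal profiles $\mu=(\mu_1,\dots,\mu_n)$ of distributions on $\mathcal F$. Write $\otimes\mu$ for the product distribution, and set
$$V_{\rm ind}=\min_{\mu\in\mathcal M}V(\otimes\mu).$$
Types within a service may still be correlated. If each node offers one exploit, the services are independent Markov chains under $\otimes\mu$, and the best response is again a Gittins policy.

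The product $\otimes\mu$ need not be supported on $\mathcal F$. We repair this by conditioning. Since payoffs are nonnegative, every set $E$ of deployments with $\rho(E)>0$ satisfies
$$V(\rho\mid E)\le V(\rho)/\rho(E).\tag{1}$$

**Explicit mixtures and their suboptimality.** Column generation and double oracle methods call a best-response routine and return a list of deployments. Both steps break down in this game.

**Theorem 2.** *The following hold even with one control per service, one exploit and one attempt.*

*(i) For every fixed $\varepsilon>0$, approximating $V(\rho)$ within $n^{1-\varepsilon}$ for an explicitly listed $\rho$ is NP-hard.*

*(ii) Let $4\mid n$ and $2\le k\le n$. There is a game with $n/2$ identical guards in which $V^*\le2k/n$, while every feasible defense supported on at most $e^k$ deployments has value at least $1/1200$.*

*Proof.* (i) The reduction resembles one for assortment optimization (Aouad et al. 2018). Take a graph on $[n]$ with independence number $\alpha$, and draw a uniform vertex $v$. An attempt on service $v$ succeeds instantly. An attempt on a neighbor of $v$ fails after a delay with discount factor $n^{-2}$. All other attempts fail instantly.

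Until its first success or delay, a deterministic policy follows a fixed list. It wins without delay exactly when it lists $v$ before any neighbor of $v$. Such vertices form an independent set, and any independent set can be listed first. Hence $\alpha/n\le V(\rho)\le\alpha/n+n^{-2}$. Approximating $\alpha$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman 2007).

(ii) An attempt on an unguarded service is instant and succeeds with probability $1/n$. An attempt on a guarded service fails after a delay with discount factor $1-1/k$.

Guard each service independently with probability $1/2$. Each attempt then earns $1/(2n)$ in expectation and has expected discount factor $1-1/(2k)$, so the value is at most $k/n$. At most $n/2$ guards are used with probability at least $1/2$. Thus (1) gives $V^*\le2k/n$.

Against a small support, the attacker uses a halving rule (Littlestone 1988). It keeps the list of supported deployments consistent with its observations. While it has tried fewer than $n/4$ unguarded services, every listed deployment has at least $n/4$ untried unguarded services. Some untried service is therefore unguarded in at least a quarter of the list, and the attacker tries it.

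Each guard encountered removes at least a quarter of the list, so at most $k/\ln(4/3)\le4k$ guards are encountered. The payoff is at least $(1-1/k)^{4k}(1-e^{-1/4})\ge1/1200$. ∎

Taking $k=\Theta(\log n)$ shows that polynomial support can cost a factor $\Omega(n/\log n)$. Taking $k=2$ shows that deterministic defenses can cost $\Omega(n)$.

## 4 Computing Near-Optimal Defender Policies

This section proves two theorems.

**Theorem 3.** *Every game satisfies $V_{\rm ind}\le2V^*$. Every unconstrained game satisfies*
$$V^*\le V_{\rm ind}\le\frac e{e-1}V^*,$$
*and the constant $e/(e-1)$ is best possible.*

**Theorem 4.** *Consider a game with disclosure, feasible set $\mathcal F_B$ and $V^*>0$. Let $0<\varepsilon\le1/16$. In time polynomial in the input size and $1/\varepsilon$, one can construct a sampler for a defense $\rho$ with the following guarantees. The sampler runs in expected polynomial time.*

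*(i) If $\kappa_{\max}\le\varepsilon^3B$, every sampled deployment costs at most $(1+\varepsilon)B$, and*
$$V(\rho)\le\Big(\frac e{e-1}+O(\varepsilon)\Big)V^*.$$

*(ii) If $B$ and all costs are integers and $\kappa_{\max}$ is polynomially bounded, every sampled deployment costs at most $B$, and*
$$V(\rho)\le(2+O(\varepsilon))\max(13,\kappa_{\max}+1)\,V^*.$$

### 4.1 Decoupling the Services with a Price

A *plan* $\sigma_i$ is a possibly randomized rule for attacking service $i$ alone, until it is breached or abandoned at some time $\tau$. Define
$$a_i(\sigma_i,\theta_i)=\mathbb E[e^{-\lambda\tau};\text{breach}],\qquad c_i(\sigma_i,\theta_i)=1-\mathbb E[e^{-\lambda\tau};\text{no breach}].$$
Then $0\le a_i\le c_i\le1$. We extend both quantities linearly to distributions $\mu_i$.

If abandoning the service pays a price $x\ge0$, the plan earns $x+a_i-xc_i$. The optimal *surplus* over $x$ is
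$$\Phi_i(\mu_i,x)=\max_{\sigma_i}\big[a_i(\sigma_i,\mu_i)-x\,c_i(\sigma_i,\mu_i)\big].$$
It is nonnegative because the attacker can abandon at once, and it vanishes for $x\ge1$. Put
$$U(\mu)=\min_{x\ge0}\Big[x+\sum_i\Phi_i(\mu_i,x)\Big].$$
Let $U_b$ be the minimum of $U(\mu)$ over all profiles with expected total cost at most $b$.

**Lemma 5.** *For every profile $\mu$, we have $V(\otimes\mu)\le U(\mu)$.*

*Proof.* Fix $x$. The likelihood of any history factors over services, so the posterior remains a product. Let $\varphi_i\ge0$ be the optimal surplus of service $i$ from its current history.

Consider an attempt on service $i$, with random discount factor $\beta\le1$ and resulting surplus $\varphi_i'$. The Bellman inequality for that service is
$$x+\varphi_i\ge\mathbb E\big[\beta\big(\mathbf 1_{\rm breach}+\mathbf 1_{\rm no\ breach}(x+\varphi_i')\big)\big].$$
The other surpluses are nonnegative and unchanged. Hence the same inequality holds with $x+\sum_j\varphi_j$ in place of $x+\varphi_i$. By backward induction, this potential bounds the payoff of every policy. ∎

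### 4.2 Attacker Policies That Need No Prior

We now show that no feasible correlated defense can push the value far below this relaxation. The attacker in the proof visits each service once and transfers no information between services.

**Theorem 6.** *(i) For every $\mathcal F$, we have $V^*\ge\frac12\min_{\mu\in\mathcal M}U(\mu)$.*

*(ii) For $\mathcal F=\mathcal F_B$ and $0<\varepsilon<1$,*
$$V^*\ge(1-\varepsilon)(1-1/e)\,U_{B+\kappa_{\max}/\varepsilon}.$$

*Proof.* In both parts, the attacker draws independent uniform ranks $t_i\in[0,1]$ and visits the services in increasing rank. It uses a plan $\sigma_i(t_i)$ on service $i$.

Fix $\theta\in\mathcal F$, and write $a_i(t)$ and $c_i(t)$ for the quantities associated with $\sigma_i(t)$ and $\theta_i$. Set
$$q_i(t)=1-\int_0^tc_i(s)\,ds,\qquad Q(t)=\prod_iq_i(t).$$
Given $t_i=t$, service $j\ne i$ contributes the factor $1-c_j(t_j)$ if $t_j<t$, and 1 otherwise. This factor has mean $q_j(t)$. By independence,
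$$V^\pi(\theta)=\int_0^1\sum_ia_i(t)\prod_{j\ne i}q_j(t)\,dt.\tag{2}$$

(i) Let $u=\min_{\mathcal M}U$ and $x=u/2$. Then $\sum_i\Phi_i(\mu_i,x)\ge x$ throughout $\mathcal M$. The function $\sum_i(a_i-xc_i)$ is bilinear in the plans and the marginals. The minimax theorem therefore gives one profile of plans such that
$$A-xC\ge x\quad\text{for every }\theta\in\mathcal F,\qquad\text{where }A=\sum_ia_i,\quad C=\sum_ic_i.$$
Use these plans at every rank. Since $1-tc\ge(1-t)^c$ for $c\in[0,1]$, equation (2) gives $V^\pi(\theta)\ge A/(1+C)\ge x$.

(ii) Let $B'=B+\kappa_{\max}/\varepsilon$ and $u=U_{B'}$. For any price $x$, the minimum of $\sum_i\Phi_i(\mu_i,x)$ subject to expected cost at most $B'$ is at least $u-x$. This is a feasible linear program. Duality gives $\nu\ge0$ with
$$\sum_iv_i-\nu B'\ge u-x,\qquad v_i=\min_{\mu_i}\big[\Phi_i(\mu_i,x)+\nu\,\mathbb E_{\mu_i}\kappa\big]\ge0.$$
By minimax within service $i$, some plan $\sigma_i^x$ has surplus $s_i=a_i-xc_i\ge v_i-\nu\kappa(\theta_i)$ against every $\theta_i$. Consequently, every $\theta\in\mathcal F_B$ satisfies
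$$s_i\ge-\nu\kappa_{\max},\qquad\sum_is_i\ge u-x+\nu\kappa_{\max}/\varepsilon.\tag{3}$$
These conditions are semialgebraic, so the plans can be chosen measurably in $x$. At rank $t$, use the plans for the price
$$x(t)=u(1-e^{t-1}).$$

The budget can make individual surpluses negative, and the slack in (3) compensates for them. Let $t^*$ be the largest $t\le1$ with $Q(t)\ge\varepsilon$. For $t\le t^*$,
$$\sum_i(1/q_i-1)\le1/Q-1\le1/\varepsilon.$$
Together with (3), this gives
$$\sum_i\frac{s_i}{q_i}=\sum_is_i+\sum_is_i\Big(\frac1{q_i}-1\Big)\ge u-x(t)=-x'(t).$$

The integrand in (2) is nonnegative, so we may truncate the integral at $t^*$. Substituting $a_i=xc_i+s_i$ and $Q'=-Q\sum_ic_i/q_i$ yields
$$V^\pi(\theta)\ge\int_0^{t^*}(-xQ'-x'Q)\,dt=x(0)-x(t^*)Q(t^*).$$
Either $t^*=1$ and $x(t^*)=0$, or $Q(t^*)=\varepsilon$. In both cases the payoff is at least $(1-\varepsilon)x(0)=(1-\varepsilon)(1-1/e)u$. ∎

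Lemma 5 and Theorem 6(i) give the factor 2 in Theorem 3. For an unconstrained game, set all costs to zero and let $\varepsilon\to0$ in Theorem 6(ii). Product distributions are then feasible, so $V^*\le V_{\rm ind}$ as well. It remains to prove tightness.

### 4.3 A Matching Example

Fix an integer $N\ge6$, and put $n=N^4$, $\gamma=1/N$ and $Z=\{0,1/N,\dots,1-1/N\}$. The game is unconstrained. Each service has one control, allows one attempt, and has a type $z\in Z$. For each $y\in Z$ there are two exploits.

- **Quick$(y)$** takes no time. It succeeds with probability $\gamma(1-y)/n$ if $z\le y$, and fails otherwise.
- **Slow$(y)$** fails instantly if $z<y$. If $z\ge y$, it causes a delay with discount factor $\gamma$ and succeeds with probability $y$.

All instant failures look alike.

**A correlated defense.** Give every service the same random type $z\in Z$, with
$$\Pr[z\le y]=G(y)=\min\Big(1,\frac1{e(1-y)}\Big)\qquad(y\in Z).$$
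This is a reflected, discretized form of the worst-case distribution of Bergemann and Schlag (2008). It satisfies
$$(1-y)G(y)\le1/e,\qquad\mathbb Ez\le\frac1N+\int_0^1(1-G(y))\,dy=\frac1N+1-\frac2e.$$

Until its first success or delay, a deterministic attacker follows a fixed list of at most $n$ attempts. The quick attempts on this list earn at most $\gamma/e$ in total. The first delayed attempt earns at most $\gamma z$. Everything after it earns at most $2\gamma^2$. Thus
$$V^*\le\gamma(1-1/e+3/N).$$

**Independent defenses.** Given $\mu$, choose the largest $y\in Z$ with $\sum_i\mu_i(z\ge y)\ge N^2$. Then $\sum_i\mu_i(z>y)<N^2$. The attacker reserves each service independently with probability $1/N$. It plays Quick$(y)$ on all unreserved services and then Slow$(y)$ on the reserved ones.

Quick successes are independent, and their probabilities sum to a number between $\gamma(1-y)(1-2/N)$ and $\gamma$. One therefore occurs with probability at least $\gamma(1-y-3/N)$ and at most $\gamma$. With probability at least $1-e^{-N}$, some reserved service has $z\ge y$. Hence
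$$V(\otimes\mu)\ge\gamma(1-y-3/N)+\gamma y(1-\gamma-e^{-N})\ge\gamma(1-5/N).$$
Letting $N\to\infty$ completes the proof of Theorem 3. ∎

### 4.4 Efficiently Computing the Defense

A service has exponentially many configurations in its number of layers. We represent $\mu_i$ by a sampler that carries a bound on the attacker's remaining surplus, in the manner of promised-utility recursions (Spear and Srivastava 1987).

**Lemma 7.** *Assume disclosure, and let $b$ be a feasible budget. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$, one can construct samplers for a profile $\hat\mu$ with expected cost at most $b+\eta$ and $U(\hat\mu)\le(1+\varepsilon)U_b+\eta$.*

*Proof.* Let $M=\sum_im_i$, and assume $\varepsilon\le1$ and $\eta\le1/M$. Put $\zeta=\varepsilon/(2M+2)$, so that $(1+\zeta)^{M+1}\le1+\varepsilon$. Let $\mathcal G$ consist of the numbers $\eta(1+\zeta)^k$, $k\ge0$, up to the first that exceeds 4.

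*Recursion.* Consider a service with $m$ layers. For a plan $\sigma$ on control $j$ alone and a type $\vartheta$, let
$$a=\mathbb E[e^{-\lambda\tau};\text{compromised}],\qquad d=1-\mathbb Ee^{-\lambda\tau}.$$
For a distribution $\mu$ on the types of layers $j,\dots,m$, let $\Phi^j(\mu,x)$ be the optimal surplus of that subchain. By disclosure, the posterior after compromising control $j$ is $\mu\mid\vartheta$. Hence
$$\Phi^{m+1}=1-x,\qquad\Phi^j(\mu,x)=\max_\sigma\mathbb E_\vartheta\big[a(\sigma,\vartheta)\,\Phi^{j+1}(\mu\mid\vartheta,x)-x\,d(\sigma,\vartheta)\big].\tag{4}$$

*Table.* Fix a price $x'\in\mathcal G$. For $u\in\mathcal G$, set $\Gamma_{m+1}(u)=0$ if $u\ge1-x'$, and $\Gamma_{m+1}(u)=\infty$ otherwise. Let $\Gamma_j(u)$ be the optimum of the following program, rounded up to a multiple of $\eta$:
$$\min_\psi\ \mathbb E_\psi\big[\kappa(\vartheta)+\Gamma_{j+1}(u')\big]\quad\text{subject to}\quad\max_\sigma\mathbb E_\psi\big[a(\sigma,\vartheta)u'-x'd(\sigma,\vartheta)\big]\le u.$$
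Here $\psi$ is a distribution on pairs $(\vartheta,u')$ with $\Gamma_{j+1}(u')<\infty$. An infeasible program has value $\infty$.

The inner maximum is the value of a decision tree whose rewards are linear in $\psi$. Writing its Bellman inequalities, with one variable per node, gives a linear program of polynomial size. The rounding keeps all bit lengths polynomial.

*Soundness.* The sampler at $(j,u)$ draws $(\vartheta,u')$ from the optimal $\psi$, installs $\vartheta$, and continues at $(j+1,u')$. By induction, its expected cost is at most $\Gamma_j(u)$ and its surplus at price $x'$ is at most $u$. The surplus bound holds even if the attacker is told $u'$ on compromising control $j$.

*Completeness.* Let $x\in[0,1]$ satisfy $(1+\varepsilon)x\le x'$, and write $r=m+1-j$. We claim that, for $u\in\mathcal G$,
$$u\ge(1+\zeta)^r\big(\Phi^j(\mu,x)+r\eta\big)\quad\Longrightarrow\quad\Gamma_j(u)\le\mathbb E_\mu\kappa+r\eta.$$
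The case $r=0$ is immediate. For the inductive step, draw $\vartheta$ according to $\mu$. Let $u'$ be the least grid point satisfying the premise for $\mu\mid\vartheta$ at layer $j+1$. Then
$$u'\le(1+\zeta)^r\big(\Phi^{j+1}(\mu\mid\vartheta,x)+r\eta\big).$$
Since $0\le a\le1$, $d\ge0$ and $x'\ge(1+\zeta)^rx$, equation (4) shows that this $\psi$ is feasible. Its rounded objective is at most $\mathbb E_\mu\kappa+r\eta$, proving the claim.

*Combining services.* Choose a distribution over starting values $u_i$ for each service. Minimize $x'+\sum_i\mathbb Eu_i$ subject to total expected table cost at most $b+M\eta$. This is another linear program. Since $\Phi_i$ is convex in $\mu_i$, its objective bounds $U(\hat\mu)$ for the resulting profile.

Keep the best solution over all $x'\in\mathcal G$. If $(\mu,x)$ attains $U_b$, the least grid price $x'\ge(1+\varepsilon)x$ gives objective at most $(1+\varepsilon)^2U_b+5M\eta$. Rescaling $\varepsilon$ and $\eta$ proves the lemma. ∎

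> **Algorithm 1: Conditioned independent sampling**
>
> **Input:** a planning budget $b$ and a spending limit $\bar B$.
> 1. Compute $\hat\mu$ by Lemma 7.
> 2. Draw $\theta_i\sim\hat\mu_i$ independently for all $i$.
> 3. If $\sum_i\kappa(\theta_i)\le\bar B$, return $\theta$. Otherwise repeat step 2.

*Proof of Theorem 4.* Since $V^*>0$, every feasible deployment can be breached with positive probability. A uniformly random attack then shows $V^*\ge2^{-\mathrm{poly}}$. We may thus take $\eta\le\varepsilon V^*$. If $\kappa_{\max}=0$, no sample is rejected and Theorem 6 with Lemmas 5 and 7 suffices. Assume $\kappa_{\max}>0$.

(i) Use $b=B+\kappa_{\max}/\varepsilon$, $\bar B=(1+\varepsilon)B$ and $\eta\le\varepsilon^2B$. The sampled cost has mean at most $(1+2\varepsilon^2)B$. Its variance is at most $\kappa_{\max}$ times its mean, hence at most $2\varepsilon^3B^2$. By Chebyshev's inequality, the rejection probability is at most $8\varepsilon$. Equation (1) and Lemmas 5 and 7 give
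$$V(\rho)\le\frac{(1+\varepsilon)U_b+\eta}{1-8\varepsilon},$$
and Theorem 6(ii) completes the bound.

(ii) Use $b=\bar B=B$. Theorem 6(i) gives $U_B\le2V^*$. Feige (2006) proves that if $S$ is a sum of independent nonnegative variables, each with mean at most 1, then
$$\Pr[S<\mathbb ES+s]\ge\min\big(s/(1+s),\,1/13\big)\quad\text{for all }s>0.$$
Apply this to the costs divided by $\kappa_{\max}$, with $s=(1-\eta)/\kappa_{\max}$. An integer cost below $B+1$ is at most $B$. The reciprocal of the acceptance probability is therefore at most $\max(13,\,1+\kappa_{\max}/(1-\eta))$. Now apply (1) and Lemmas 5 and 7. ∎

## 5 Short Services: Independence Is Asymptotically Optimal

The example in Section 4.3 relies on long hidden delays. In a large network, each service may instead occupy only a small part of the attacker's horizon. Call a game *$\delta$-short* if every history of every service lasts at most $\delta/\lambda$.

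**Theorem 8.** *For every $\varepsilon\in(0,1/16]$ there is $\delta>0$, depending only on $\varepsilon$, such that every $\delta$-short game with $V^*\le\delta$ satisfies*
$$V_{\rm ind}\le(1+\varepsilon)V^*.$$
*This holds for every feasible set $\mathcal F$.*

*Suppose also that the game has disclosure, $V^*>0$, $\mathcal F=\mathcal F_B$ and $\kappa_{\max}\le\varepsilon^3B$. Then a sampler for a defense of cost at most $(1+\varepsilon)B$ and value at most $(1+O(\varepsilon))V^*$ can be constructed in polynomial time for fixed $\varepsilon$.*

Small supports still fail in this regime, as Theorem 2(ii) shows with $k=\sqrt n$. The $\delta$ given by our proof is exponentially small in a power of $1/\varepsilon$.

### 5.1 A Relaxation with Phases

Normalize $\lambda=1$. It suffices to prove the ratio $1+O(\varepsilon)$ when $1/\varepsilon\ge20$ is an integer. Put
$$K=\varepsilon^{-2},\qquad h=\varepsilon+\varepsilon^3,\qquad w_k=e^{-(k-1)\varepsilon},$$
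and assume $\delta\le\varepsilon^3$.

A *phased plan* labels each attempt, before making it, with a phase in $[K]$. Labels never decrease. Given a profile $\sigma$ of randomized phased plans, run each on its own service. Let $A_k$ be the expected number of services breached in phase $k$, and let $C_k$ be the expected total length of the attempts in phase $k$. Set $R=\sum_kw_kA_k$ and define
$$W(\mu)=\max_\sigma\{R(\sigma,\mu):C_k(\sigma,\mu)\le h\text{ for all }k\},\qquad W^*=\inf_{\mu\in\mathcal M}W(\mu).$$

**Lemma 9.** *For every profile $\mu$, we have $V(\otimes\mu)\le(1+3\varepsilon)W(\mu)$.*

*Proof.* Fix a policy. The types and randomness outside service $i$ are independent of that service. Treating them as private coins turns the policy into a randomized plan for service $i$.

Label attempts starting in $[(k-1)\varepsilon,k\varepsilon)$ with $k$, and drop those starting at time $1/\varepsilon$ or later. Then $C_k\le\varepsilon+\delta\le h$. The retained attempts therefore earn at most $W(\mu)$.

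Let $F(t)$ be the probability that the policy breaches with an attempt starting before time $t$. All attempts starting before $t$ last at most $t+1$ in total. Keep each service's induced plan for these attempts with probability $1/(t+1)$, and assign it one uniformly random phase among the first $1/\varepsilon$. This profile is feasible, and these phases have weight at least $1/e$. Hence $F(t)\le e(t+1)W(\mu)$.

The dropped attempts thus earn at most
$$\int_{1/\varepsilon}^\infty e^{-t}F(t)\,dt\le e\,(1/\varepsilon+2)\,e^{-1/\varepsilon}\,W(\mu)\le3\varepsilon W(\mu).\qquad∎$$

### 5.2 An Attacker That Learns Only Durations

Breaches end the game, so the attacker cannot estimate their frequency. It can estimate durations, and minimax duality turns those estimates into lower bounds on reward.

**Lemma 10.** *Let $W=\min(W^*,\varepsilon w_K^2)$. If $\delta$ is small enough in terms of $\varepsilon$ alone, then $V^*\ge(1-10\varepsilon)W$.*

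*Proof.* We write $|\cdot|$ for the $\ell_1$ norm.

*Step 1: plans indexed by prices.* For every $\mu\in\mathcal M$, some profile has $R\ge W$ and $C\le h\mathbf 1$. By minimax, each $y\in\mathbb R_+^K$ therefore has a profile $\sigma^y$ with
$$R(\sigma^y,\theta)\ge W\big(1+\langle y,\,C(\sigma^y,\theta)-h\mathbf 1\rangle\big)\quad\text{for all }\theta\in\mathcal F.\tag{5}$$
Let $Y$ be the grid of mesh $\varepsilon/(Kh)$ in $[0,1/h]^K$, and let $L$ be its cardinality. Fix the unknown $\theta\in\mathcal F$, and abbreviate the quantities in (5) to $R^y$ and $C^y$.

*Step 2: a pilot attack.* Put $\eta=\varepsilon^2/L^2$ and $\xi=\varepsilon^3/(1+Kh)$. Each service independently joins group $y$ with probability $\eta$, for each $y\in Y$, and otherwise joins no group. Group members receive independent uniform positions in $[0,\eta]$.

For each $y$, the attacker visits group $y$ in order of position and runs all phases of $\sigma_i^y$ on each member. It leaves the group when no member remains, or when the completed runs have used time at least $\eta$. If $\delta\le\eta$, the whole pilot lasts at most $L(\eta+\delta)\le2\varepsilon^2$.

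For the analysis, imagine that play continues after a breach. Let $Z(s)\in\mathbb R_+^K$ be the phase durations obtained by running all members of group $y$ with position at most $s$. Then $\mathbb EZ(s)=sC^y$. The attacker observes
$$\hat s=\min\big(\eta,\inf\{s:|Z(s)|\ge\eta\}\big),\qquad\hat C^y=Z(\hat s)/\hat s.$$
We claim that, with probability at least $1-\varepsilon/L$,
$$|\hat C^y-C^y|\le\xi\big(1+|\hat C^y|\big).\tag{6}$$

Let $s^*=\min(\eta,2\eta/|C^y|)$. For $s\le s^*$, each coordinate of $Z(s)$ is a sum of independent variables in $[0,\delta]$ with total mean at most $2\eta$. Its variance is at most $2\eta\delta$.

Divide $[0,s^*]$ into $\lceil4/\xi\rceil$ equal intervals. For small $\delta$, Chebyshev's inequality and a union bound show that, with probability at least $1-\varepsilon/L$, every coordinate is within $\xi\eta/(2K)$ of its mean at every endpoint. Monotonicity of $Z$ then gives
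$$|Z(s)-sC^y|\le\xi\eta\quad\text{for all }s\le s^*.$$

On this event $\hat s\le s^*$, because $s^*<\eta$ implies $|Z(s^*)|\ge(2-\xi)\eta\ge\eta$. Also $\eta/\hat s\le\max(1,|\hat C^y|)$ by the definition of $\hat s$. Dividing the last display by $\hat s$ proves (6).

Next, the services in all groups together contribute an expected fraction $\eta L$ of $R^y$. By Markov's inequality, this fraction exceeds $\varepsilon$ with probability at most $\varepsilon/L$. Call the pilot *good* if, for every $y$, this fraction is at most $\varepsilon$ and (6) holds. The pilot is good with probability at least $1-2\varepsilon$.

*Step 3: choosing a mixture.* For $z\in[0,1/h]^K$, rounding $z$ up to $y\in Y$ gives $\langle y-z,\hat C^y-h\mathbf 1\rangle\ge-\varepsilon$. For fixed $y$, this expression is affine in $z$. By minimax, the attacker can choose a distribution $p$ on $Y$ with
$$\sum_yp_y\langle y-z,\hat C^y-h\mathbf 1\rangle\ge-\varepsilon\quad\text{for all }z\in[0,1/h]^K.$$
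Let $\bar C=\sum_yp_y\hat C^y$ and $D=\max(1,\max_k\bar C_k/h)$. Taking $z$ to be zero, or $1/h$ times a unit vector, gives
$$\sum_yp_y\langle y,\hat C^y-h\mathbf 1\rangle\ge D-1-\varepsilon.\tag{7}$$

Each ungrouped service is now independently assigned the plan $\sigma_i^y$ with probability $p_y/D$, and is otherwise ignored. The attacker executes phase 1 on all these services, then phase 2, and so on.

Condition on a good pilot. Since $|\bar C|\le KhD$, inequality (6) gives
$$\frac1D\sum_yp_y|\hat C^y-C^y|\le\xi(1+Kh)=\varepsilon^3.$$
Each phase therefore has expected length at most $\varepsilon+2\varepsilon^3$. By (5) and (7),
$$\frac1D\sum_yp_yR^y\ge W\Big(1-\frac\varepsilon D-\frac{\varepsilon^3}h\Big)\ge(1-2\varepsilon)W.$$
After removing the grouped services, the main attack still has $R\ge(1-3\varepsilon)W$.

*Step 4: the payoff.* For the analysis only, mark each breach of the main attack independently with a common probability. Choose this probability so that the marked breaches have weighted expectation exactly $(1-3\varepsilon)W$.

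Suppose service $i$ has a marked breach in phase $k$. The other services are independent of this event. The conditional expected time of the breach is thus at most
$$2\varepsilon^2+\delta+k(\varepsilon+2\varepsilon^3)\le(k-1)\varepsilon+4\varepsilon.$$
By Jensen's inequality, its conditional expected discount factor is at least $(1-4\varepsilon)w_k$.

The actual payoff is at least the largest discount factor of a marked breach. That maximum is at least the sum of these factors minus the number of pairs of marked breaches. The expected number of marked breaches is at most $W/w_K$. By independence, the expected number of pairs is at most $(W/w_K)^2\le\varepsilon W$. Therefore
$$V^\pi(\theta)\ge(1-2\varepsilon)\big[(1-4\varepsilon)(1-3\varepsilon)-\varepsilon\big]W\ge(1-10\varepsilon)W.$$
The policy does not depend on $\theta$, which proves the lemma. ∎

### 5.3 The Approximation Scheme

*Proof of Theorem 8.* Take $\delta$ small enough for Lemma 10 and smaller than $(1-10\varepsilon)\varepsilon w_K^2$. If $V^*\le\delta$, the minimum in that lemma must equal $W^*$. Lemma 9 then gives
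$$V_{\rm ind}\le(1+3\varepsilon)W^*\le\frac{1+3\varepsilon}{1-10\varepsilon}V^*.$$

For the algorithm, we approximately minimize $W(\mu)$ subject to expected cost at most $B$. This minimum is at most $W^*$. First round the weights and lengths to rationals with relative error $\varepsilon$. This changes $W(\mu)$ by a factor $1+O(\varepsilon)$, because feasibility can be restored by ignoring each service with probability $O(\varepsilon)$.

Linear programming duality gives
$$W(\mu)=\min_{y\ge0}\Big[h\sum_ky_k+\sum_i\Psi_i(\mu_i,y)\Big],$$
where $\Psi_i\ge0$ is the largest contribution of service $i$ to $R-\langle y,C\rangle$.

Within one service, let $\Psi^j_k$ be the corresponding optimum from layer $j$ onward, using only phases $k,\dots,K$. Then $\Psi^{m+1}_k=w_k$, and disclosure gives
$$\Psi^j_k(\mu)=\max_\sigma\mathbb E_\vartheta\sum_{l\ge k}\big[a_l(\sigma,\vartheta)\,\Psi^{j+1}_l(\mu\mid\vartheta)-y_l\,d_l(\sigma,\vartheta)\big].$$
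Here $\sigma$ uses only phases $l\ge k$, $a_l$ is the probability of compromising control $j$ in phase $l$, and $d_l$ is the expected time spent on it in that phase.

This is recursion (4) with $K$ coordinates. Index the table of Lemma 7 by $u\in\mathcal G^K$, and impose one constraint per starting phase. Set $\Gamma_{m+1}(u)=0$ when $u\ge w$, and $\infty$ otherwise. Soundness and completeness hold coordinatewise, since $a_l,d_l\ge0$ and $\sum_la_l\le1$. Services are combined using the first coordinate of $u$.

An optimal $y$ has $y_k\le n/h$. We may therefore enumerate price vectors on a geometric grid with smallest entry $\varepsilon2^{-\mathrm{poly}}$, in place of the single price $x'$. For fixed $K$, the number of price vectors and the table sizes are polynomial.

We obtain $\hat\mu$ with expected cost at most $(1+\varepsilon^2)B$ and $W(\hat\mu)\le(1+O(\varepsilon))V^*$. Lemma 9 and the conditioning step of Theorem 4(i) finish the proof. ∎

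## 6 Conclusion

Secret deployment makes the attacker's problem inapproximable and short lists of deployments unsafe. On parallel services, the defender can still come within a constant factor of the optimum by randomizing independently and conditioning on the budget, under the cost conditions of Theorem 4. Without linking constraints, the price of independence is exactly $e/(e-1)$. For short services and small game value, the loss vanishes.

Three questions remain open. Our tight example uses several exploits per control, and we do not know the exact constant for a single exploit. We do not know whether correlated defenses allow an approximation scheme outside the regime of Theorem 8. Finally, efficient algorithms for deep services without disclosure, or for nested series-parallel graphs, would require further ideas.

## References

Agrawal, S.; Ding, Y.; Saberi, A.; and Ye, Y. 2012. Price of correlations in stochastic optimization. *Operations Research*, 60(1).

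Aouad, A.; Farias, V.; Levi, R.; and Segev, D. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6).

Basilico, N.; Celli, A.; De Nittis, G.; and Gatti, N. 2017. Team-maxmin equilibrium: Efficiency bounds and algorithms. In *AAAI*.

Bergemann, D.; and Schlag, K. H. 2008. Pricing without priors. *Journal of the European Economic Association*, 6(2–3).

Bowers, R.; Lindgren, E.; and Waggoner, B. 2025. Combinatorial Markov search. arXiv:2502.08976.

Brown, D. B.; and Smith, J. E. 2013. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3).

Clarkson, J.; and Lin, K. Y. 2024. Computing optimal strategies for a search game in discrete locations. *INFORMS Journal on Computing*.

Devanur, N. R.; and Hayes, T. P. 2009. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*.

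Durkota, K.; Lisý, V.; Bošanský, B.; and Kiekintveld, C. 2015. Approximate solutions for attack graph games with imperfect information. In *GameSec*.

Ehsani, S.; Hajiaghayi, M.; Kesselheim, T.; and Singla, S. 2018. Prophet secretary for combinatorial auctions and matroids. In *SODA*.

Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4).

Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2).

Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending price optimally coordinates search. In *EC*.

Kleinberg, R.; and Weinberg, S. M. 2012. Matroid prophet inequalities. In *STOC*.

Ling, C. K.; Černý, J.; Chin, H. H.; Iyengar, G.; and Kroer, C. 2026. Security games with layered defenses: Adaptive adversaries and Gittins indices. In *AAAI*.

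Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4).

Spear, S. E.; and Srivastava, S. 1987. On repeated moral hazard with discounting. *Review of Economic Studies*, 54(4).

Tan, R. K. M.; Chin, H. H.; and Ling, C. K. 2026. Security games on series-parallel attack graphs with adaptive attackers. arXiv:2608.21259.

von Stengel, B.; and Koller, D. 1997. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1–2).

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42(2).

Xu, H.; Dughmi, S.; Tambe, M.; and Noronha, V. L. 2017. Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912.

Xu, H.; Jiang, A. X.; Sinha, A.; Rabinovich, Z.; Dughmi, S.; and Tambe, M. 2015. Security games with information leakage: Modeling and computation. In *IJCAI*.

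Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3.
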